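# Exact Estimation Errors for Instantaneous Frequencies of Weak Chirp Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the instantaneous frequency of a weak chirp can be estimated. The chirp follows the harmonic stochastic differential equation of Zhao, Särkkä, Sjölund, and Schön. Its frequency is a Wiener process with diffusion coefficient $q$, and it is observed in white noise at carrier-to-noise density ratio $\rho$. We prove that, as $\rho\to0$, the long-time mean squared errors of the optimal filter and smoother are asymptotic to $16\zeta(3)q^2/\rho^4$ and $4\zeta(3)q^2/\rho^4$. The constants are the same for constant and Rayleigh-fading amplitudes. We also identify the limit of the posterior itself: it is the non-Gaussian posterior of a change point in white noise. The proof reduces the filter to the stochastic heat equation and solves the resulting filtering problem in its steady state.

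**Index Terms.** Chirp signal, frequency tracking, non-linear filtering, smoothing, Cramér–Rao bound, stochastic heat equation.

## I. Introduction

Following a faint tone whose frequency wanders is a basic task in sonar, radio, and gravitational-wave astronomy. We study it in the state-space model

$$
\begin{aligned}
df(t)&=\sqrt q\,dW_f(t),\\
dX(t)&=(-\lambda+2\pi i f(t))X(t)\,dt+\sqrt{2\lambda}\,dW_X(t),\\
dY(t)&=\sqrt\rho\,X(t)\,dt+dW(t).
\end{aligned}\tag{1}
$$

Here $f$ is the instantaneous frequency (IF), $X$ is the complex envelope of the chirp, and $Y$ is the measurement. The Wiener process $W_f$ is real and standard, while $W_X$ and $W$ are circular complex with unit variance per unit time. The law $\gamma$ of $X(0)$ is standard complex Gaussian if $\lambda>0$ (Rayleigh fading). If $\lambda=0$ (constant amplitude), $X$ lives on the unit circle and $\gamma$ is uniform. The law of $f(0)$ is fixed and has all moments. The noises and initial values are independent.

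The second equation is the chirp prior of Zhao et al. [1]. They found a gap between the IF errors of Gaussian filters and the posterior Cramér–Rao lower bound (CRLB), and attributed it partly to the filters and partly to the bound. To separate the two causes one needs the error of the exact posterior mean. This paper computes that error for weak signals, where linearisation is unavailable.

### A. Contributions

Let $B$ be a two-sided standard Wiener process, and define the random probability law

$$
\Pi(dv)=\frac{\Lambda(v)\,dv}{\int\Lambda},\qquad \Lambda(v)=e^{B(v)-|v|/2}.\tag{2}
$$

We prove the following as $\rho\to0$ and $\rho^4t\to\infty$ in any manner.

- The optimal filtering and smoothing errors are
$$
\begin{aligned}
\mathbb E\big|f(t)-\mathbb E[f(t)\mid Y_{[0,t]}]\big|^2&\sim16\zeta(3)\,q^2/\rho^4,\\
\mathbb E\big|f(t)-\mathbb E[f(t)\mid Y_{[0,\infty)}]\big|^2&\sim4\zeta(3)\,q^2/\rho^4,
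\end{aligned}
$$
for every fixed $\lambda\ge0$ (Theorem 9). Thus a random amplitude costs nothing to first order.
- The rescaled filtering and smoothing posteriors, viewed from the true IF, converge in law to $\Pi$ (Theorem 9).
- For a chirp with harmonics of strengths $\rho_j$, the same formulae hold with $\rho^2=\sum_j\rho_j^2/j$ (Corollary 10).
- The IF block of the CRLB used in [1] does not depend on the noise level when the initial chirp state has mean zero (Proposition 11). For (1) with $\lambda>0$, it is too small by a factor of order $\rho^{-4}$.

The asymptotic results concern a random-walk IF and continuous observation of the complex envelope. They do not cover the Matérn-3/2 prior used in the experiments of [1].

### B. Related work

Tracking a random frequency is classical [2], with extended Kalman filters [3] and hidden Markov models [4] as standard algorithms. Small-noise theory justifies linearisation [5]. At other noise levels there are lower bounds of Cramér–Rao and Ziv–Zakai type [6], [7], and threshold effects for a constant parameter have been analysed as phase transitions [8]. We know of no earlier determination of the weak-signal error for (1).

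A related literature considers a path hidden in a field of noisy sensors [9]. Jin and Martin [10] and Kim and Lamacraft [11] connected the tracking of a diffusing particle to the Kardar–Parisi–Zhang (KPZ) equation. The latter predicted, by scaling arguments and simulation, a root mean squared error proportional to the inverse square of the signal strength. Gerbino et al. [12] study the one-dimensional problem through the stochastic heat equation, and McCulloch and Nahum [13] treat higher dimensions. Our limit model is this particle model. We claim no priority for it or for formal descriptions of its steady state. Our contribution is a proof of the steady state and a passage to it from chirp measurements that holds uniformly in time.

The law (2) is the limiting posterior in change-point estimation [14]. Rubin and Song [15] proved that

$$
\mathbb E\Big(\int v\,\Pi(dv)\Big)^2=16\zeta(3).\tag{3}
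$$

Its invariance in our setting resembles that of antishocks in conditioned exclusion processes [16]. Our scaling is an intermediate disorder limit in the sense of [17], and we view partition functions as densities of randomly shifted noise, as in [18]. The forgetting argument adapts the entropy and observability methods of [19], [20].

### C. Outline of the paper

Section II reduces (1) to a limit model on finite time windows. Section III finds the steady state of that model. Section IV removes the restriction to finite windows and proves the main results, and Section V concludes.

## II. Representing weak chirp measurements using the stochastic heat equation

Replacing $(t,f,\rho,\lambda)$ by $(q^{1/3}t,q^{-1/3}f,q^{-1/3}\rho,q^{-1/3}\lambda)$ reduces (1) to $q=1$. All proofs use $q=1$, $\rho\le1$, and the slow variables

$$
s=\rho^4t,\qquad V_s=\rho^2f(s/\rho^4).
$$

Then $V$ is a standard Wiener process. We can write $X(t)=\alpha(t)\exp(2\pi i\int_0^tf)$. Given the initial state, $\alpha$ is independent of $f$, and it is either constant or a complex Ornstein–Uhlenbeck (OU) process. *Demodulation*, which multiplies $X$ and $dY$ by $e^{-2\pi ict}$, gives the same model with IF $f-c$.

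We write $[u]$ for the normalisation of a finite measure or positive function $u$. The translate of a law $\nu$ that moves $v$ to the origin is $\tau_v\nu$. A posterior is *centred* by applying $\tau_v$ with $v$ the true value.

Let $p_s$ be the $\mathrm N(0,s)$ density, let $\|\cdot\|_1$ be the total variation norm, and put $\|\nu\|_*=\sup_y|p_2*\nu(y)|\le\|\nu\|_1$. The norm $\|\cdot\|_*$ is translation invariant and metrises weak convergence of probability laws. One direction follows from equicontinuity, and the other from Scheffé's lemma and characteristic functions. We often use

$$
\|u\|_1\,\big\|[u]-[u']\big\|_1\le2\|u-u'\|_1.\tag{4}
$$

Constants $C$ never depend on $\rho$ or $t$.

### A. The limit model

Let $\xi$ be space-time white noise under $\mathbb P_0$. Let $Z(s,v;s',w)$ be the Green's function of $\partial_su=\frac12\partial_v^2u+u\xi$, so that $u_s(w)=\int u_0(dv)Z(0,v;s,w)$. For a law $\mu$ and times $0=s_0<\dots<s_m=S$, consider the measure

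$$
\mu(dv_0)\prod_{j=1}^mZ(s_{j-1},v_{j-1};s_j,v_j)\,dv_j,\tag{5}
$$

and let $Z^\mu(F)$ be the integral of $F(v_1,\dots,v_m)$ against it. We use three known facts.

**(F1)** [21]–[23]. The function $Z$ is continuous and positive, satisfies the Chapman–Kolmogorov equation, depends only on the noise in $[s,s']$, and commutes with translations of the noise. Its law is invariant under time reversal. For $s>0$, the solution $u_s$ is continuous if $u_0$ is finite or has an exponentially bounded density. The ratio $\bar Z(v,w)=Z(0,v;s,w)/p_s(w-v)$ has mean one and a law independent of $(v,w)$. Both $\bar Z$ and $\log\bar Z$ are square integrable.

**(F2)** [18], [21]. For bounded $F$ and bounded $h\in L^2([0,S]\times\mathbb R)$, the chaos expansion of $Z$ gives

$$
\mathbb E_0\big[Z^\mu(F)e^{i\xi(h)}\big]=e^{-\|h\|_2^2/2}\,\mathbb E\big[F(V)e^{i\int_0^Sh(s,V_s)ds}\big],
$$

$$
\mathbb E_0\big[Z^\mu(F)^2\big]=\mathbb E\big[F(V)F(V')e^{L_S}\big].
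$$

Here $V,V'$ are independent Wiener processes with initial law $\mu$, and $L_S=\int_0^S\delta(V_s-V'_s)\,ds$.

**(F3)** [24], [25]. If $u_0(v)=e^{B(v)+\theta v}$ with $B$ independent of $\xi$, then $u_s/u_s(0)$ has the law of $u_0$, and

$$
\mathbb E\log u_s(0)=\Big(\frac{\theta^2}{2}-\frac1{24}\Big)s.
$$

The *limit model* $\mathbb P_\mu$ gives $(\xi_{[0,S]},V_{s_0},\dots,V_{s_m})$ the joint law $\mathbb P_0(d\xi)$ times (5). By (F1), these laws are consistent and form a hidden Markov model with observation $\xi$. By (F2), $\xi(h)$ is distributed as $\int h(s,V_s)ds$ plus independent $\mathrm N(0,\|h\|_2^2)$ noise. The filtering posterior is $\pi_s^\mu=[u_s]$ with $u_0=\mu$. A random prior is always understood to be drawn first and revealed to the observer.

### B. Overlap of two chirps

Relative to pure noise, the likelihood of a path $X$ is $\exp(2\sqrt\rho\operatorname{Re}\int\bar X\,dY-\rho\int|X|^2dt)$. Under pure noise, the product of the likelihoods of $X$ and $X'$ on $[0,S/\rho^4]$ has mean $e^{O_S}$, where

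$$
O_S=2\rho\operatorname{Re}\int_0^{S/\rho^4}X\bar X'\,dt.
$$

**Lemma 1.** *Take two independent signals with deterministic initial states. Suppose that, as $\rho\to0$, $V_0$ and $V_0'$ converge and $X(0)$ and $X'(0)$ stay bounded. Then*

$$
(V,V',O_S)\Rightarrow(V,V',\sqrt{2L_S}\,\mathsf n),
$$

*where $\mathsf n$ is an independent standard normal variable. Moreover, $\limsup\mathbb Ee^{c|O_S|}<\infty$ for every $c$.*

*Proof.* Put $D=f-f'$ and $\Theta=X\bar X'$. The density of $D(t)$ is at most $(4\pi t)^{-1/2}$. Hence, from any starting point,

$$
\mathbb E\,\rho^2\!\int_0^{s/\rho^4}|g(D)|\,dt\le\sqrt s\,\|g\|_1.\tag{6}
$$

By Khasminskii's lemma, every exponential moment of this occupation integral is bounded uniformly in $\rho$. Define

$$
\psi(d)=\int_0^\infty\exp\Big((2\pi id-2\lambda)r-\tfrac{4\pi^2}{3}r^3\Big)dr .
$$

Then $\psi''+(2\pi id-2\lambda)\psi=-1$. Integration by parts shows that $|\psi|^2$, $|\psi'|$, and $|\operatorname{Re}\psi|$ are at most $C/(1+d^2)$. Plancherel's identity gives

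$$
\int\big(4\lambda|\psi|^2+2|\psi'|^2\big)=\int_0^\infty(4\lambda+8\pi^2r^2)e^{-4\lambda r-8\pi^2r^3/3}dr=1.\tag{7}
$$

This identity is the reason that $\lambda$ disappears from the limit.

*Convergence.* Itô's formula for $\Theta\psi(D)$ shows that $O_S$ equals a boundary term of order $\rho$ plus the terminal value of the martingale

$$
M=2\rho\operatorname{Re}\int\Big(\Theta\psi'(D)\,dD+\sqrt{2\lambda}\,\psi(D)\big(\bar X'dW_X+X\,d\bar W'_X\big)\Big).
$$

Its bracket is

$$
\langle M\rangle=4\rho^2\int\Big(|\Theta|^2|\psi'|^2+\operatorname{Re}(\Theta^2\psi'^2)+\lambda|\psi|^2(|X|^2+|X'|^2)\Big)dt .
$$

Let $\Upsilon$ be any of $|\Theta|^2-1$, $|X|^2-1$, $|X'|^2-1$, and $\Theta^2$. Let $g$ be bounded and integrable. Then, for some $c>0$,

$$
\big|\mathbb E[\Upsilon(t+r)g(D(t+r))\mid\mathcal F_t]\big|\le Ce^{-cr}(1+|X(t)|+|X'(t)|)^4.\tag{8}
$$

For $\lambda>0$, this follows from the OU transition law after conditioning on the frequencies. For $\lambda=0$, only $\Theta^2$ is non-zero. In that case (8) holds because $\int_t^{t+r}D$ is Gaussian with variance $r^3/6$ given its endpoints.

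The moduli $|X|,|X'|$ are independent of $D$ and have bounded moments. Thus (6) and (8) give $\mathbb E|\rho^2\int\Upsilon g(D)dt|^2=O(\rho^2)$. By (7) and the occupation formula, the terminal bracket minus $2L_S$ tends to zero in probability.

The covariations of $M$ with $V$ and $V'$ have total variation at most $2\rho^3\int|\Theta\psi'(D)|dt$, whose mean is $O(\rho)$. Continue $M$ past the terminal time by an independent Wiener process. The asymptotic Knight theorem [26, Ch. XIII, §2] then shows that the time-changed Wiener process of $M$ is asymptotically independent of $(V,V')$. This proves the convergence.

*Exponential moments.* If $\lambda=0$, then $\langle M\rangle\le8\rho^2\int|\psi'(D)|^2dt$. The claim follows from $\mathbb Ee^{cM}\le(\mathbb Ee^{2c^2\langle M\rangle})^{1/2}$.

If $\lambda>0$, write $\alpha=X(0)e^{-\lambda t}+\alpha_\circ$, and likewise for $\alpha'$. The terms of $O_S$ that contain an initial value are bounded by $C\rho(1+\int e^{-\lambda t}(|\alpha_\circ|+|\alpha'_\circ|)dt)$, which has bounded exponential moments.

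The covariance operator of $\alpha_\circ$ is dominated by the operator $K$ with kernel $e^{-\lambda|t-t'|}$, and $\|K\|\le2/\lambda$. Let $U$ be multiplication by $\exp(2\pi i\int_0^tD)$. For real $c$ and small $\rho$, the Gaussian determinant formula gives

$$
\mathbb E\big[e^{2c\rho\operatorname{Re}\langle U\alpha_\circ,\alpha'_\circ\rangle}\mid D\big]\le\exp\big(2c^2\rho^2\operatorname{tr}(KU^*KU)\big).
$$

The trace equals $2\operatorname{Re}\int H\,dt$, where $\dot H=(2\pi iD-2\lambda)H+1$ and $H(0)=0$. In particular, $|H|\le1/(2\lambda)$. Itô's formula gives

$$
H\,dt=\psi(D)\,dt-d(H\psi(D))+H\psi'(D)\,dD.
$$

After taking real parts, integrating, and multiplying by $\rho^2$, the first term is controlled by (6), the second is bounded, and the third is a martingale whose bracket is controlled by (6). All three have bounded exponential moments. Hölder's inequality completes the proof. ∎

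### C. The spectrogram

On frames of unit length, define

$$
c_{m,n}=\int_m^{m+1}e^{-2\pi int}dY(t)=\sqrt\rho\,x_{m,n}+\varepsilon_{m,n},\qquad n\in\mathbb Z.
$$

The $x_{m,n}$ are the Fourier coefficients of $X$. The $\varepsilon_{m,n}$ are independent standard complex Gaussians, independent of the signal. We split the spectrogram into signal, cross, and noise terms:

$$
|c_{m,n}|^2-1=\rho|x_{m,n}|^2+2\sqrt\rho\operatorname{Re}(\bar x_{m,n}\varepsilon_{m,n})+(|\varepsilon_{m,n}|^2-1).\tag{9}
$$

**Lemma 2.** *Let $X(0)$ be bounded or have law $\gamma$. For $p\ge1$, $R\ge2$, and intervals $I$ of length at least one,*

$$
\Big\|\sum_{|n-f(m)|>R}|x_{m,n}|^2\Big\|_{L^p}\le\frac{C_p}R,\qquad\Big\|\int_I(|X|^2-1)\,dt\Big\|_{L^p}\le C_p|I|^{1/2}.
$$

*Proof.* Let $n_0$ be the integer nearest to $f(m)$. Extend $g(t)=X(m+t)e^{-2\pi in_0t}$ periodically from $[0,1)$. Within $[0,1)$, its increments over a time $r$ have $L^{2p}$ norm at most $C_p\sqrt r$. The jump at the integers affects a set of length $r$. Hence

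$$
\sum_l4\sin^2(\pi lr)|\hat g(l)|^2=\int_0^1|g(t+r)-g(t)|^2dt
$$

has $L^p$ norm at most $C_pr$. Average over $r\in[0,2/R]$. The average of $4\sin^2(\pi lr)$ is at least one when $|l|\ge R/2$, which proves the first bound.

The second bound is trivial for $\lambda=0$. For $\lambda>0$ and $p=2$, it follows from exponential decay of correlations. Gaussian hypercontractivity extends it to all $p$. ∎

### D. Convergence on a finite window

**Lemma 3.** *Let $\rho\to0$ along a sequence. Suppose that the priors of $(V_0,X(0))$ converge weakly to a law with first marginal $\mu$. Let $\mathcal J$ be the posterior of $\mathbf V=(V_{s_1},\dots,V_{s_m})$ given $Y_{[0,S/\rho^4]}$. Then $(\mathcal J,\mathbf V)$ converges in law to the corresponding pair under $\mathbb P_\mu$. The same holds for random priors that converge in law.*

*Proof.* By (4), changing a prior by $\delta$ in $\|\cdot\|_1$ changes the posterior by at most $2\delta$ in mean, in either model. After multiplying by a continuous cutoff and renormalising, we may therefore assume that the priors have a common compact support.

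For bounded continuous $F$, let $Z_\rho(F)$ be the prior mean of $F(\mathbf V)$ times the likelihood. We also write $\mathbb E_0$ for expectation when $Y$ is pure noise. Lemma 1 holds along every convergent sequence of initial states, so by (F2),

$$
\mathbb E_0Z_\rho(F)^2=\mathbb E[F(\mathbf V)F(\mathbf V')e^{O_S}]\to\mathbb E_0Z^\mu(F)^2.\tag{10}
$$

For $h\in C_c((0,S)\times\mathbb R)$, put

$$
\xi_\rho(h)=\rho^3\sum_{m,n}h(\rho^4m,\rho^2n)(|c_{m,n}|^2-1),
$$

and apply (9). The noise term is independent of the signal and converges to $\mathrm N(0,\|h\|_2^2)$ by the central limit theorem. The cross term has second moment $O(\rho^3)$.

For the signal term, use the first bound of Lemma 2 with $R=1/\rho$. It shows that this term equals

$$
\rho^4\sum_mh(\rho^4m,V_{\rho^4m})\int_m^{m+1}|X|^2dt+o_P(1).
$$

The second bound, applied on a fine fixed partition of $[0,S]$, turns this into $\int h(s,V_s)ds+o_P(1)$. Hence, by (F2),

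$$
\mathbb E_0[Z_\rho(F)e^{i\xi_\rho(h)}]=\mathbb E[F(\mathbf V)e^{i\xi_\rho(h)}]\to\mathbb E_0[Z^\mu(F)e^{i\xi(h)}].\tag{11}
$$

Under pure noise, $\xi_\rho\Rightarrow\xi$ in finite-dimensional distributions. Let $G(\xi)$ be a finite linear combination of the variables $e^{i\xi(h)}$. Expanding the square and using (10) and (11) gives

$$
\mathbb E_0|Z_\rho(F)-G(\xi_\rho)|^2\to\mathbb E_0|Z^\mu(F)-G(\xi)|^2 .
$$

Such combinations are dense in $L^2(\mathbb P_0)$. Thus $Z_\rho(F)\Rightarrow Z^\mu(F)$ for all bounded continuous $F$, and so the random finite measures $Z_\rho$ converge in law to $Z^\mu$.

For bounded continuous $\Phi$, Bayes' rule reads

$$
\mathbb E\Phi(\mathcal J,\mathbf V)=\mathbb E_0\int\Phi([Z_\rho],\mathbf v)\,Z_\rho(d\mathbf v).
$$

This converges because $Z^\mu(1)>0$ and $Z_\rho(1)$ is bounded in $L^2$. The extended continuous mapping theorem gives the statement for random priors. ∎

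## III. Steady state of the limit model

### A. The invariant posterior

Let $m^*=\int v\,\Pi(dv)$, and define the random prior $\mu^*=\tau_{m^*}\Pi$.

**Proposition 4.** *With prior $\mu^*$, the centred filter $\tau_{V_s}\pi_s^{\mu^*}$ has the law of $\Pi$ for every $s\ge0$.*

*Proof.* *Step 1: time zero.* Put $\Lambda_v=\Lambda(v+\cdot)/\Lambda(v)$. The Cameron–Martin formula gives $\mathbb E[\Lambda(v)G(\Lambda_v)]=\mathbb EG(\Lambda)$. Replacing $\Lambda$ by $\Lambda_v$ preserves $\mu^*$ and changes $m^*$ to $m^*-v$. Also $1/\int\Lambda=\Lambda_v(-v)/\int\Lambda_v$. Thus, for bounded $\phi$,

$$
\mathbb E\int\phi(\mu^*,v-m^*)\frac{\Lambda(v)}{\int\Lambda}dv=\mathbb E\int\phi(\mu^*,-m^*)\frac{\Lambda(-v)}{\int\Lambda}dv=\mathbb E\phi(\mu^*,-m^*).
$$

So $-m^*$ has conditional law $\mu^*$ given $\mu^*$. We may take $V_0=-m^*$, and then $\tau_{V_0}\mu^*=\Pi$.

Fix $s>0$, and write $G_y(u)=G(u(y+\cdot)/u(y))$. After translating by $V_0$, it remains to prove

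$$
\mathbb E\int Z(0,0;s,y)\,G_y(u_s)\,dy=\mathbb EG(\Lambda)\qquad\text{when }u_0=\Lambda.\tag{12}
$$

It suffices to take $G$ continuous, bounded by one, and dependent on finitely many coordinates.

*Step 2: two changes of measure.* Let $P$ be the law of $\xi$ together with the independent initial condition $u_0(v)=e^{B(v)-v/2}$. Fix $N>0$, and put $\bar h_s=N^{-1}\int_0^N\log u_s(r)\,dr$.

For $a\ge N$, the constant $c_N=P[u_0(a)e^{-\bar h_0}]$ does not depend on $a$. Under the weight $u_0(a)e^{-\bar h_0}/c_N$, the function $u_0$ has the law of $e^{B+m_a}$, where $m_a(0)=0$ and

$$
m_a'(r)=\begin{cases}r/N-1/2,&0<r<N,\\ 1/2,&N<r<a,\\ -1/2,&\text{otherwise.}\end{cases}
$$

We also allow $a=\infty$ in this definition.

For $z\ge2N$, put $Q'=c_N^{-1}u_s(z)e^{-\bar h_s}P$. This weight depends only on $u_s/u_s(0)$. By (F3), $Q'$ is a probability under which $u_s/u_s(0)$ has the law of $e^{B+m_z}$. For all large $z$, therefore,

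$$
Q'[G_z(u_s)]=\mathbb EG(\Lambda).
$$

Next put

$$
Q=c_N^{-1}e^{-\bar h_0}\Big(\int_{z/2}^\infty u_0(a)Z(0,a;s,z)\,da\Big)P.
$$

Its mass $|Q|=\int_{-\infty}^{z/2}p_s(y)\,dy$ tends to one as $z\to\infty$. In $Q[G_z(u_s)]$, substitute $a=z-y$ and translate space by $a$. Up to a constant factor, the initial condition becomes $\exp(B(v)+m_a(a+v)-m_a(a))$. As $z\to\infty$, this tends to $\Lambda(v)$ and is dominated by $e^{B(v)+|v|/2}$. By dominated convergence, $Q[G_z(u_s)]$ tends to the left side of (12).

Since $Q\le e^{\bar h_s-\bar h_0}Q'$, the relative entropy satisfies

$$
\mathrm{KL}([Q]\,\|\,Q')\le Q[\bar h_s-\bar h_0]/|Q|-\log|Q|.\tag{13}
$$

*Step 3: the entropy vanishes.* For a $\frac12$-Lipschitz function $m$, define

$$
\Gamma(m,r)=\log\int Z(0,v;s,r)\,e^{B(v)-B(r)+m(v)-m(r)}dv.
$$

These variables have a square-integrable envelope whose law does not depend on $r$. For the upper bound, replace $m(v)-m(r)$ by $|v-r|/2$; the resulting integral has finite mean. For the lower bound, replace it by $-|v-r|/2$, apply Jensen's inequality under $p_s(r-v)dv$, and use $\log\bar Z\in L^2$. Consequently, pointwise convergence of $m$ implies $L^2$ convergence of $\Gamma(m,r)$.

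By the definition of $Q$,

$$
Q[\bar h_s-\bar h_0]=\int_{-\infty}^{z/2}p_s(y)\,\frac1N\int_0^N\mathbb E\big[\bar Z(z-y,z)\,\Gamma(m_{z-y},r)\big]dr\,dy.
$$

Spatial translations of white noise are mixing, so $\bar Z(z-y,z)\to1$ weakly in $L^2$ as $z\to\infty$. The expectations are uniformly bounded by the Cauchy–Schwarz inequality. Hence the right side of (13) tends to

$$
d_N=\frac1N\int_0^N\mathbb E\Gamma(m_\infty,r)\,dr.
$$

Set $r=N(\theta+1/2)$ with $|\theta|<1/2$. As $N\to\infty$, we have $m_\infty(r+v)-m_\infty(r)\to\theta v$. Translation invariance and (F3) now give

$$
d_N\to s\int_{-1/2}^{1/2}\Big(\frac{\theta^2}2-\frac1{24}\Big)d\theta=0.
$$

By Pinsker's inequality, the two sides of (12) differ by at most $\sqrt{2d_N}$ for every $N$. They are therefore equal. ∎

### B. Forgetting the prior

Let $\nu_k=\pi_k^{\delta_{V_0}}$ be the filter that is also told $V_0$. The law of $\tau_{V_k}\nu_k$ does not depend on the prior. Extra information reduces the mean squared error, so Proposition 4 and (3) imply

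$$
\mathbb E\operatorname{Var}(\nu_k)\le16\zeta(3).\tag{14}
$$

**Lemma 5.** *Put $\beta_k(\mu)=\mathbb E_\mu\|\nu_k-\pi_k^\mu\|_1$ for integers $k$. For every $A$, $\beta_k(\mu)\to0$ as $k\to\infty$, uniformly over priors with $\operatorname{Var}(\mu)\le A$.*

*Proof.* We may assume that $\mu$ has mean zero. By the Markov property, the mutual information satisfies

$$
I(V_0;\xi_{[0,k]})\le I(V_0;\xi_{[0,1]},V_1)\le\mathbb E_\mu\log\frac{Z(0,V_0;1,V_1)}{p_1(V_1)}\le\mathbb E_0[\bar Z\log\bar Z]+\frac A2=:C_A.
$$

Let $\mathsf P^\nu$ be the law of $\xi_{[0,1]}$ under $\mathbb P_\nu$. The chain rule gives

$$
\sum_{j<k}\mathbb E\,\mathrm{KL}\big(\mathsf P^{\nu_j}\|\mathsf P^{\pi_j^\mu}\big)\le C_A.
$$

Take $h(s,v)=p_{2-s}(v-y)$ for $s\in[0,1]$. Under $\mathsf P^\nu$, the variable $\xi(h)$ has mean $p_2*\nu(y)$ and second moment at most one. The Cauchy–Schwarz and Pinsker inequalities yield $\|\nu-\nu'\|_*^4\le8\,\mathrm{KL}(\mathsf P^\nu\|\mathsf P^{\nu'})$. Hence some $j<k$ satisfies

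$$
\mathbb E\|\nu_j-\pi_j^\mu\|_*^4\le8C_A/k.\tag{15}
$$

To pass to total variation, define

$$
e(\nu,\nu')=\mathbb E_0\int\Big|\int Z(0,v;1,w)(\nu-\nu')(dv)\Big|dw\le2.
$$

By Scheffé's lemma, $e(\delta_0,\delta_v)\to0$ as $v\to0$. A coupling then shows that $e(\nu,\nu')\to0$ when $\nu$ and $\nu'$ converge weakly to a common limit. Laws of bounded variance form a compact set modulo translation. So for all $A'$ and $\epsilon>0$ there is a $\delta>0$ such that

$$
\operatorname{Var}(\nu)\le A'\ \text{ and }\ \|\nu-\nu'\|_*\le\delta\quad\Longrightarrow\quad e(\nu,\nu')\le\epsilon.
$$

Given $V_0$ and $\xi_{[0,j]}$, the future is the limit model with prior $\nu_j$. Propagation by $Z$ does not increase the $\mathbb P_0$-mean of an $L^1$ norm. Thus (4), (14), and (15) give

$$
\beta_k(\mu)\le2\,\mathbb Ee(\nu_j,\pi_j^\mu)\le2\epsilon+4\Big(\frac{16\zeta(3)}{A'}+\frac{8C_A}{k\delta^4}\Big).
$$

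Let $k\to\infty$, and then $A'\to\infty$ and $\epsilon\to0$. ∎

**Corollary 6.** *Let $\mu_k$ be random priors, and write $\pi_k=\pi_k^{\mu_k}$. Suppose that $\mathbb E[\operatorname{Var}(\mu_k)+\operatorname{Var}(\pi_k)]$ is bounded. Let $\mathcal J_k$ be the posterior of $(V_k,V_{2k})$ given $\xi_{[0,2k]}$, with marginals $\mathcal J_k^1,\mathcal J_k^2$. Let $\Lambda'$ be an independent copy of $\Lambda$. As $k\to\infty$,*

$$
\tau_{V_k}\pi_k\Rightarrow\Pi,\qquad\mathbb E\|\mathcal J_k-\mathcal J_k^1\otimes\mathcal J_k^2\|_1\to0,\qquad\tau_{V_k}\mathcal J_k^1\Rightarrow[\Lambda\Lambda'].
$$

*Proof.* The prior $\mu^*$ has finite variance almost surely, so $\mathbb E\beta_k(\mu^*)\to0$. Proposition 4 then gives $\tau_{V_k}\nu_k\Rightarrow\Pi$ as random elements of $L^1(\mathbb R)$. Since $\mathbb E\beta_k(\mu_k)\to0$, the first claim also holds in $L^1(\mathbb R)$.

The expectation in the second claim equals $\mathbb E\beta_k(\pi_k)$, which tends to zero. It also equals $\mathbb E\|\sigma_k-\mathcal J_k^1\|_1$, where $\sigma_k$ is the posterior of $V_k$ given $\xi_{[0,2k]}$ and $V_{2k}$. So it suffices to prove the third claim for

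$$
\sigma_k=[\pi_kb_k],\qquad b_k=[Z(k,\cdot\,;2k,V_{2k})].
$$

By (5) and translation invariance, $\tau_{V_k}b_k$ is independent of $\tau_{V_k}\pi_k$. By time reversal, it has the law of $\tau_{V_k}\nu_k$. The centred pair thus converges in $L^1\times L^1$ to $([\Lambda],[\Lambda'])$.

For fixed $A$, the map $(\pi,b)\mapsto[(\pi\wedge A)(b\wedge A)]$ is continuous at pairs of positive densities. By (4), the mean distance between $\sigma_k$ and this truncated version is at most

$$
2\,\mathbb E\sigma_k\big(\{\pi_k>A\}\cup\{b_k>A\}\big)\le2\,\mathbb P(\pi_k(V_k)>A)+2\,\mathbb P(\nu_k(V_k)>A).
$$

Now $\mathbb P(\pi_k(V_k)>A)=\mathbb E\int\pi_k1_{\{\pi_k>A\}}\le2\,\mathbb E\int(\pi_k-A/2)_+$, and likewise for $\nu_k$. Both terms vanish as $k\to\infty$ and then $A\to\infty$. ∎

## IV. Error analysis

Lemma 3 covers only bounded intervals of slow time. We need one lemma to control the remote past and another to control the remote future. The main result then follows in Theorem 9.

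### A. A time-uniform moment bound

**Lemma 7.** *For all $\rho\le1$ and $t\ge0$, there is a function $\hat V$ of $Y_{[0,t]}$ with $\mathbb E|\hat V-\rho^2f(t)|^4\le C$.*

*Proof.* We search the spectrogram from coarse to fine scales. Put $s=\rho^4t$, $v=V_s$, $\ell_j=8^j$, and $w_j=4^j$. Let $j_*$ be the largest $j\ge1$ with $\ell_j\le s$, or zero if there is none. Align the frames so that one ends at $t$.

For $1\le j\le j_*$ and $y\in w_j\mathbb Z$, let $T_j(y)$ be the sum of $\rho^3(|c_{m,n}|^2-1)$ over the last $\lfloor\ell_j/\rho^4\rfloor$ frames and the bins with $|\rho^2n-y|\le3w_j$. Call $y$ *flagged* if $T_j(y)>\ell_j/2$. Let $E_j$ be the event on which the following hold.

1. $|V-v|\le w_j$ on $[s-\ell_j,s]$.
2. The energy $\rho^4\sum|x_{m,n}|^2$ of these frames is at least $0.8\ell_j$, and bins with $|n-f(m)|>w_j/\rho^2$ carry at most $0.1\ell_j$ of it.
3. For every grid point $y$ within $50w_j$ of $v$, the noise and cross terms of $T_j(y)$ sum to at most $0.1\ell_j$ in modulus.

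On $E_j$, every grid point within $w_j$ of $v$ is flagged, and no grid point at distance in $(5w_j,50w_j]$ is flagged.

The oscillation in item 1 has $L^p$ norm $O(\ell_j^{1/2})$. Item 2 is controlled by Lemma 2 and Minkowski's inequality. After conditioning on the signal, each of the boundedly many sums in item 3 is seen to have $L^p$ norm $O((\ell_jw_j)^{1/2})$. Markov's inequality gives

$$
\mathbb P(E_j^c)\le C_p\,\ell_j^{-p/6}\qquad\text{for every }p.
$$

The same bound holds for $E_{j_*+1}:=\{|v|\le5w_{j_*+1}\}$, because $\|v\|_{L^p}\le C_p\ell_{j_*+1}^{1/2}$.

Start from $\hat V_{j_*+1}=0$. Let $\hat V_j$ be the smallest flagged point at scale $j$ within $30w_j$ of $\hat V_{j+1}$, or $\hat V_{j+1}$ if there is none. Take $\hat V=\hat V_1$.

On $E_j$, the bound $|\hat V_{j+1}-v|\le5w_{j+1}$ implies $|\hat V_j-v|\le5w_j$. In all cases $|\hat V-\hat V_{j+1}|\le40w_j$. The error is therefore at most $5w_1$ if no event fails. It is at most $60w_j$ if the largest failed index is $j\le j_*$, and at most $3|v|$ if $E_{j_*+1}$ fails. Summing with a large $p$, and using the Cauchy–Schwarz inequality in the last case, proves the lemma. ∎

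Let $\nu$ be the centred posterior of $\rho^2f(t)$ given $Y_{[0,T]}$, for any $T\in[t,\infty]$. A posterior sample and the true value have the same joint law with $\hat V$. Hence

$$
\mathbb E\int v^4\,\nu(dv)\le16C.\tag{16}
$$

### B. Discarding a short interval

**Lemma 8.** *Start (1) with $V_0=v$ and $X(0)\sim\gamma$. Let $\epsilon(\eta,\rho)$ be the $\|\cdot\|_1$ distance between the law of*

$$
\big(X(0),\,V_\eta,\,X(\eta/\rho^4),\,Y_{[0,\eta/\rho^4]}\big)
$$

*and the product of $\gamma$, $\mathrm N(v,\eta)$, $\gamma$, and the pure-noise law. Then $\epsilon$ does not depend on $v$, and $\lim_{\eta\to0}\limsup_{\rho\to0}\epsilon(\eta,\rho)=0$.*

*Proof.* Demodulation reduces the claim to $v=0$. Let $k_s(v,x;v',x')$ be the transition density of the state over slow time $s$, relative to $dv'\,\gamma(dx')$. Fix $s$ and $A$. As $\rho\to0$, the ratio $k_s/p_s(v'-v)$ tends to one uniformly for $|x|,|x'|\le A$. It is also at most $C_A$ for all $x$ and $|x'|\le A$.

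For $\lambda>0$, these statements follow from the OU transition density given $f$. For $\lambda=0$, they hold because the phase increment, given the endpoints of $f$, is Gaussian with variance tending to infinity.

In particular, the first three coordinates have asymptotically the stated product law. Condition on them, and restrict to $|X(0)|,|X(\eta/\rho^4)|\le A$ and $|V_\eta|\le A\sqrt\eta$. The excluded probability is small for large $A$, uniformly in $\eta$ and $\rho$.

The $\chi^2$ divergence of the conditional law of $Y$ from pure noise is $\mathbb Ee^{O_\eta}-1$, computed for two independent bridges with these endpoints. Split $O_\eta=O'+O''$ at the midpoint. Then

$$
e^{O_\eta}-1\le\tfrac12\big(e^{2|O'|}-1\big)+\tfrac12\big(e^{2|O''|}-1\big).
$$

The first half of each bridge has density $k_{\eta/2}/k_\eta$ relative to the unconditioned process. For small $\rho$, this is bounded by a constant depending only on $A$.

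The same holds for the second half run backwards. Indeed, under the invariant measure $df\otimes\gamma$, the signal is preserved by reversing time and conjugating $X$, and this operation preserves overlaps.

By Lemma 1, the upper limit of the divergence is at most $C_A\,\mathbb E[\exp(2\sqrt{2L_{\eta/2}}\,|\mathsf n|)-1]$, uniformly over the retained endpoints. Let $\eta\to0$ and then $A\to\infty$. ∎

### C. Exact mean squared errors

**Theorem 9.** *Fix $q>0$ and $\lambda\ge0$ in (1). Let $\rho\to0$, and let $t$ and $T\in(t,\infty]$ vary so that $\rho^4t\to\infty$ and $\rho^4(T-t)\to\infty$.*

*(a) The centred posterior of $\rho^2f(t)/q$ given $Y_{[0,t]}$ converges in law, in the weak topology, to $\Pi$. Moreover,*

$$
\frac{\rho^4}{q^2}\,\mathbb E\big|f(t)-\mathbb E[f(t)\mid Y_{[0,t]}]\big|^2\to16\zeta(3).
$$

*(b) The centred posterior of $2\rho^2f(t)/q$ given $Y_{[0,T]}$ converges in the same sense to $\Pi$. Moreover,*

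$$
\frac{\rho^4}{q^2}\,\mathbb E\big|f(t)-\mathbb E[f(t)\mid Y_{[0,T]}]\big|^2\to4\zeta(3).
$$

*Proof.* By (16) and truncation, convergence of the centred posteriors implies convergence of the second moments of their means. The error formulae thus follow from (3). It suffices to show that every sequence has a subsequence along which the posteriors converge as claimed.

*(a)* Put $s=\rho^4t$ and fix an integer $k$. Condition on the measurements up to slow time $s-k$, and demodulate the later ones by the conditional mean of the IF at that time. What remains is model (1) with a random prior. By Lemma 7 and $\mathbb E|X|^2=1$, the expected second moment of this prior is bounded. These random priors are therefore tight.

Choose a subsequence along which they converge in law for every $k$, and call the first marginal of the limit $\mu_k$. By Lemma 3, the centred filter at slow time $s$ converges to $\tau_{V_k}\pi_k^{\mu_k}$. The law of this limit cannot depend on $k$. By (16) and lower semicontinuity of the variance, the hypotheses of Corollary 6 hold. Letting $k\to\infty$ identifies the limit as $\Pi$.

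*(b)* Keep the same subsequence. Let $\sigma$ be the posterior of $V_s$ given $Y_{[0,T]}$. Let $\mathcal Y$ denote the measurements up to slow time $s+k$, and let $\mathcal J$ be the posterior of $(V_s,V_{s+k})$ given $\mathcal Y$. We compare $\sigma$ with $\mathcal J^1$.

Let $\mathcal R$ consist of the measurement increments on the slow interval $[s+k,s+k+\eta]$ and the full state at its end. Given $(\mathcal Y,\mathcal R)$, later measurements are independent of $V_s$. For small $\rho$, Jensen's inequality gives

$$
\mathbb E\|\sigma-\mathcal J^1\|_*\le\mathbb E\big\|\mathbb E[\delta_{V_s}-\mathcal J^1\mid\mathcal Y,\mathcal R]\big\|_*.\tag{17}
$$

The right side is the supremum of $\mathbb E[\pm(p_2(y-V_s)-p_2*\mathcal J^1(y))]$ over signs and points $y$ that are measurable functions of $(\mathcal Y,\mathcal R)$. These integrands are bounded by one.

At slow time $s+k$, the variable $X$ has law $\gamma$ and is independent of $V_{s+k}$. By the Markov property and Lemma 8, we may therefore replace $\mathcal R$ in (17) by $V_{s+k}+\sqrt\eta\,\mathsf n$ and independent noise, at a cost of at most $\epsilon(\eta,\rho)$. The right side then becomes $\mathbb E\Psi_\eta(\mathcal J)$, where

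$$
\Psi_\eta(\mathcal J)=\int\Big\|\int p_\eta(w-v')\,(\mathcal J-\mathcal J^1\otimes\mathcal J^2)(\cdot,dv')\Big\|_*dw\le\|\mathcal J-\mathcal J^1\otimes\mathcal J^2\|_1.
$$

The functional $\Psi_\eta$ is translation invariant. It is also weakly continuous: its integrand converges pointwise and is dominated by $2p_\eta*\mathcal J^2$, which converges in $L^1$. Apply Lemma 3 and then let $\eta\to0$. This gives

$$
\limsup_{\rho\to0}\mathbb E\|\sigma-\mathcal J^1\|_*\le\mathbb E\|\mathcal J_k-\mathcal J_k^1\otimes\mathcal J_k^2\|_1.
$$

Lemma 3 also gives $\tau_{V_s}\mathcal J^1\Rightarrow\tau_{V_k}\mathcal J_k^1$. Letting $k\to\infty$ in Corollary 6, we obtain $\tau_{V_s}\sigma\Rightarrow[\Lambda\Lambda']$. Finally, $\Lambda\Lambda'$ has the law of $v\mapsto\Lambda(2v)$, which accounts for the factor two. ∎

The law $\Pi$ is almost surely outside the closed set of Gaussian laws. Hence no Gaussian filter or smoother reproduces the posterior in this regime, however its mean and variance are computed.

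### D. Harmonic chirps

Zhao et al. also model chirps with $J$ harmonics. When the harmonics occupy separate bands, each has its own complex envelope:

$$
dX_j=(-\lambda_j+2\pi i\,jf)X_j\,dt+\sqrt{2\lambda_j}\,dW_{X,j},\qquad dY_j=\sqrt{\rho_j}\,X_j\,dt+dW_j.
$$

We take $\lambda_j>0$, independent noises, and independent standard complex Gaussian initial values.

**Corollary 10.** *Let $\rho_1,\dots,\rho_J$ tend to zero with fixed positive ratios. Then Theorem 9 holds with $\rho^2=\sum_j\rho_j^2/j$.*

*Proof.* Write $\rho_j=r_j\rho$, so that $\sum_jr_j^2/j=1$. The overlap is a sum over harmonics. In Lemma 1, use

$$
\psi_j(d)=\int_0^\infty\exp\big((2\pi ijd-2\lambda_j)r-4\pi^2j^2r^3/3\big)dr,
$$

for which the integral (7) equals $1/j$. The bracket of the $j$-th martingale tends to $2r_j^2L_S/j$. The cross brackets contain $\Theta_j\Theta_l$ or $\Theta_j\bar\Theta_l$ with $j\ne l$. These satisfy the analogue of (8), so the cross brackets vanish. The total bracket tends to $2L_S$, and Hölder's inequality gives the exponential moments.

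In Lemma 3, use

$$
\xi_\rho(h)=\rho^3\sum_j\frac{r_j}j\sum_{m,n}h(\rho^4m,\rho^2n/j)\big(|c^{(j)}_{m,n}|^2-1\big).
$$

Its limiting noise variance and its signal term both carry the factor $\sum_jr_j^2/j=1$. Lemma 7 applies to the first harmonic. The density bounds in Lemma 8 persist because the $X_j$ are independent given $f$. The remaining steps are unchanged. ∎

The classical CRLB for a fundamental frequency weights the $j$-th harmonic by $j^2$ [27]. For weak signals the order is reversed, and a low harmonic is worth more than a high one of equal power.

### E. Comparison with the Cramér–Rao lower bound

**Proposition 11.** *Consider the sampled model of [1] with its locally conditional discretisation and non-zero chirp dispersion. Let the initial chirp state be centred Gaussian and independent of the IF state. Suppose that the joint information matrix of [6] is finite and invertible. Then the IF block of its inverse does not depend on the measurement noise variance.*

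*Proof.* The measurements are linear in the chirp states and do not involve the IF states, so they contribute only to the chirp block. The prior is invariant under a change of sign of all chirp states. The mixed chirp–IF second derivatives of its logarithm are odd under this change, so they have mean zero. The information matrix is therefore block diagonal, and its IF block depends only on the prior. ∎

For (1) with $\lambda>0$ and Gaussian $f(0)$, a step of length $\Delta$ contributes information $8\pi^2\Delta^2/(e^{2\lambda\Delta}-1)$ about $f$. As $\Delta\to0$, the bound solves $\dot P=q-4\pi^2P^2/\lambda$. Its steady value is $\sqrt{q\lambda}/(2\pi)$ for every $\rho$, while the optimal error grows as $\rho^{-4}$.

## V. Conclusions

For a weak chirp with a random-walk IF, we have found the asymptotic errors of the optimal filter and smoother and the limiting law of their posteriors. To first order, the errors depend only on the frequency diffusion and the carrier-to-noise density ratio. Fading does not change them, and smoothing reduces the mean squared error by a factor of four. These formulae give a benchmark for frequency trackers in a regime where the posterior CRLB is uninformative. We have not obtained a rate of convergence, the errors of particular Gaussian filters, or the corresponding result for smoother IF priors.
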